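# Optimal Settling Time of Discrete-Time KWTA Networks With a Quadratic Programming Application

Claude

*Autonomous unpublished manuscript*

***Abstract*—The tradeoff between size and settling time of discrete-time neural networks for the k-winners-take-all (KWTA) operation is determined up to constant factors. Each neuron takes one time step to apply a piecewise linear function to a weighted sum of any number of noise-free signals. Size counts both neurons and connections. For every size $N$ between a large constant multiple of $n$ and $n^2$, an explicit network of summators, saturating units, and hard limiters selects the $k$ largest of any $n$ inputs in $[0,1]$ in $O(1+\log(\log n/\log(N/n)))$ steps. No recurrent network with $N$ neurons and a bounded number of linear pieces per activation is faster by more than a constant factor, whatever its weights. In particular, the optimal settling time at linear size is $\Theta(\log\log n)$. As an application, the quadratic program behind dual KWTA networks is solved exactly at linear size in $O((\log\log n)^2)$ steps.**

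***Index Terms*—Architecture complexity, k-winners-take-all (KWTA), quadratic programming, recurrent neural networks, settling time.**

## I. Introduction

A main reason for solving optimization problems with neural networks is speed. All neurons work at once, so one hopes that a larger problem needs more hardware but no more time. The KWTA operation, which selects the $k$ largest of $n$ signals, is a standard test of this hope.

Liu and Wang [1] assess a network by three resources: neurons, connections, and convergence time. From their simplified dual neural network they derive a KWTA network with $n$ neurons and $2n$ connections, and they argue from its linear part that its speed does not depend on $n$. Later models need only one state variable [2], [3], and the convergence time of such a model has been analyzed [4]. These studies treat particular networks whose feedback has no delay. They leave open how fast any KWTA network of a given size can be when each neuron takes time to respond.

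Related questions have been studied elsewhere. In Valiant's parallel comparison model, selection with $n$ comparisons per round takes $\Theta(\log\log n)$ rounds [5], [6], and the full tradeoff is known [7]. That model does not charge for deciding which signals to compare or for bringing them together, and in a network these are the main costs. Bounded fan-in circuits that pay for such routing have been built with linear size up to powers of $\log^* n$, and with logarithmic depth at best [8]–[10]. Rectifier networks of linear width approximate the maximum at depth $O(\log\log n)$ [11], and they need depth $\Omega(\log\log n)$ to compute it exactly [12]. They approximate the median at constant depth if the error is averaged over uniformly random inputs [13].

This paper shows that the optimal time of the comparison model is attained, for every $k$ and every input, by a fixed network in which all routing and control are counted. A matching lower bound is proved for recurrent networks with arbitrary weights, possibly discontinuous piecewise linear activations, and finite but fine input resolution. The results concern discrete time, unbounded fan-in, and noise-free signals. The constants in the construction are very large.

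Section II describes the model. Section III proves the upper and lower bounds. Section IV applies the construction to quadratic programming, and Section V concludes the paper.

## II. Model Description

For $v\in[0,1]^n$ and $1\le k<n$, the KWTA operation is

$$x_i=\begin{cases}1,&\text{if } v_i \text{ is among the } k \text{ largest inputs}\\ 0,&\text{otherwise}\end{cases}\tag{1}$$

with ties resolved in favor of the smaller index. An input is *$\delta$-separated* if $|v_i-v_j|\ge\delta$ for all $i\ne j$. Logarithms are to base 2, and $e$ is the all-ones vector. The saturating unit is $g(s)=\min\{1,\max\{0,s\}\}$. The hard limiter $H(s)$ equals 1 for $s\ge0$ and 0 otherwise.

*Remark 1:* The settling time of the network in [1, (47)] does depend on $n$. With its parameter $a=1$, that network is

$$\epsilon\dot u=-x+g(v+ye),\qquad x=u+v+ye,\qquad y=(k-e^Tu-e^Tv)/n.$$

Take $k=1$, $u(0)=0$, and the unnormalized input $v=(4,2,0,\dots,0)^T$ with $n>5$. Then $y(0)=-5/n$. While $-1\le y\le0$, we have $g(v+ye)=(1,1,0,\dots,0)^T$ and $\epsilon\dot y=-1/n$. Hence $x_1-x_2=2\exp(-t/\epsilon)$ until $t=(n-5)\epsilon$, although the correct difference is 1.

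The networks considered here are given by

$$z_j(t+1)=\phi_j\Big(\sum_l w_{jl}z_l(t)+\sum_i b_{ji}v_i+c_j\Big).\tag{2}$$

Each $\phi_j$ is affine between finitely many breakpoints, where it may jump, and $n$ of the neurons are outputs. The *size* is the number of neurons plus the number of nonzero weights. The network *settles in $T$ steps* if, for every constant input and every initial state, its output is correct at all $t\ge T$. Table I compares several designs.

TABLE I
SIZE AND WORST-CASE SETTLING TIME OF KWTA NETWORKS

| Network | Size | Settling time |
|---|---|---|
| Comparison of all pairs | $O(n^2)$ | $O(1)$ |
| Sorting network [14] | $O(n\log n)$ | $O(\log n)$ |
| Simplified dual network [1], $a=1$ | $O(n)$ | $\Omega(n)$ time constants |
| This paper | $O(n)$ | $O(\log\log n)$ |

An acyclic network is called a *circuit*. A circuit of depth $T$ settles in $T$ steps. Our circuits use $g$, $H$, and summators, for which $\phi_j$ is the identity.

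Input $i$ is represented by the *key* $(v_i,\,1-i/(n+1))$. Keys are ordered lexicographically, so the input keys are distinct. Two further keys are the *blank* $(0,0)$ and the *top* $(1,1)$. For an array $X$ of $m$ keys, $X[r]$ denotes the $r$th largest entry. By convention, $X[r]$ is the top for $r\le0$ and the blank for $r>m$. In set notation, an array stands for its set of nonblank keys.

The following operations take constant depth with weights $\pm1$.

- Hard limiters compare two keys, compare a count with a constant, and compute NOT, AND, and OR.
- A signal $s\in[0,1]$ is gated by a bit $b$ through $g(s+b-1)=bs$. One of several keys is selected by gating and summing.
- An order statistic of $D$ keys is found at size $O(D^2)$ by comparing all pairs.

The proposed network searches for the $k$th largest key $\theta$ in $O(\log\log n)$ stages. Each stage copies the keys that lie in a window around $\theta$ into a shorter array. With the circuits below, an error-free stage alone takes depth of order $\log\log n$. The stages therefore overlap: each passes on an imperfect result early and supplies the missing keys later.

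## III. Convergence Analysis

### A. Preliminary Lemmas

Four lemmas are needed. The first follows from a known expander construction.

*Lemma 1:* Let $q\ge1$ and $K\ge4$ be powers of four. There is an explicit $K^{18}$-regular bipartite multigraph $G(q,K)$ with $q$ vertices on each side such that:

1) its biadjacency matrix, divided by the degree, is within $1/K$ of $ee^T/q$ in spectral norm;
2) for each power of four $q'\le q$, there is a map onto $G(q',K)$ that preserves sides and incidence, is bijective on the edges at each vertex, and gives every edge $q/q'$ preimages.

*Proof:* On $\mathbb Z_{\sqrt q}^2$, take the eight permutations sending $(x,y)$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$, and $(x,y\pm(2x+1))$. The resulting graph has all nontrivial eigenvalues at most $5\sqrt2$ in absolute value [15, Th. 8.2]. For each word $w$ of length $12\log_4K$ in these permutations, join the left vertex $u$ to the right vertex $w(u)$. Since $(5\sqrt2/8)^{12}<1/4$, part 1) holds. Reduction modulo $\sqrt{q'}$ commutes with the permutations and gives part 2). □

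Suppose that a set contains a fraction $\beta$ of the right vertices. Let $f(u)$ be the fraction of the edges at a left vertex $u$ that end in the set. Part 1) gives

$$\frac1q\sum_u(f(u)-\beta)^2\le\frac{\beta}{K^2}.\tag{3}$$

*Lemma 2:* Let $m_0$ and $K_0\ge4$ be powers of four, let $B$ be a positive integer, and put $L=4B$. Define

$$K_i=K_0^{\,2^{\lfloor i/L\rfloor}},\qquad m_{i+1}=m_i/K_i.\tag{4}$$

Then $K_i^B\le(m_0/m_i)^{1/2}$ for $i\ge L$, and $\sum_i m_iK_i^B\le(L+2)m_0K_0^B$.

*Proof:* For $i\ge L$, each of the $L$ terms preceding $K_i$ is at least $K_i^{1/2}$, so $m_0/m_i\ge K_i^{2B}$. Hence $m_iK_i^B\le(m_0m_i)^{1/2}\le2^{-i}m_0$. Each of the first $L$ terms of the sum is at most $m_0K_0^B$. □

The next lemma moves marked keys into a shorter array, with a loss that falls doubly exponentially in the depth. It starts from Pippenger's idea of letting lightly loaded vertices of an expander accept their requests [16]. Here many rounds of that process are replaced by one count of walks, and the count is paid for by passing to a smaller graph. Put $\kappa=11880$.

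*Lemma 3:* Let $m\ge K\ge4$ be powers of four, let $Y\ge K^\kappa$, and let $d$ be a positive integer. There is a circuit of size $O(mK^{54})$ and depth $O(d)$ with the following property. Given an array of length $m$ with at most $m/Y$ marked entries, it copies all but at most $m/Y^{2^d}$ of them, once each, into an otherwise blank array of length $m/K$. It also flags the copied entries.

*Proof:* Put $D=K^{54}$ and $\mu=D/(2K)$. If $m<D$, nothing is marked. Otherwise, identify the array positions with the edges of $G(m/D,K^3)$. Give each vertex $\mu$ output slots, which makes $m/K$ slots in all.

An *assignment* for an edge set sends some of its edges to one of their endpoints, with at most $\mu$ edges sent to any vertex. Given an assignment for the marked edges, each vertex copies its $j$th assigned entry to its $j$th slot. This takes constant depth and total size $O(mD)$.

It remains to compute an assignment. The *density* of an edge set is the fraction of all edges that it contains. We use two reductions for an edge set $\mathcal A$ of $G(q,K^3)$.

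*Coarsening.* Replace $\mathcal A$ by its image in $G(q/F,K^3)$, where $F\le q$ is a power of four. The density grows by a factor of at most $F$. An assignment for the image pulls back to $\mathcal A$: an edge goes to its left or right end whenever its image does. By part 2) of Lemma 1, no vertex receives more than $\mu$ edges, and pulling back does not increase the density of unassigned edges. Both directions take constant depth and size $O(qD)$.

*Peeling.* Suppose that $\mathcal A$ has density at most $K^{-57}$, and let $r\ge55$. Let $W_j(u)$ be the number of walks of length $j$ from $u$ along edges of $\mathcal A$, with $W_0=1$. Define the label $\ell(u)$ as the least $j\in\{1,\dots,r\}$ with $W_j(u)\le\mu^j$, or as $r+1$ if there is none.

Let $\mathcal A'$ consist of the edges of $\mathcal A$ whose ends both have label $r+1$. Send every other edge of $\mathcal A$ to its end with the smaller label, choosing the left end in a tie. Suppose that $\ell(u)=j\le r$. An edge $uu'$ sent to $u$ has $\ell(u')\ge j$, so $W_{j-1}(u')\ge\mu^{j-1}$. Since

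$$\sum_{uu'\in\mathcal A}W_{j-1}(u')=W_j(u)\le\mu^j,$$

at most $\mu$ edges are sent to $u$. Vertices with label $r+1$ receive nothing. Thus every assignment for $\mathcal A'$ extends to one for $\mathcal A$ with the same unassigned edges.

The set $\mathcal A$ touches at most $q/K^3$ vertices on each side. Its adjacency matrix is entrywise dominated by that of the graph induced on these vertices. By part 1) of Lemma 1, its norm is at most $2D/K^3\le\mu/K$. Applying its $r$th power to the indicator of the touched vertices gives

$$\|W_r\|^2\le2|\mathcal A|(\mu/K)^{2r}.$$

So at most $2|\mathcal A|K^{-2r}$ vertices have label $r+1$, and

$$|\mathcal A'|\le2DK^{-2r}|\mathcal A|\le K^{-r}|\mathcal A|.$$

The labels are computed from one AND for each walk of length at most $r$ in $G(q,K^3)$. Peeling, including the extension of the assignment, therefore takes constant depth and size $O(qD^{2r})$.

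We now combine the reductions. Suppose that the current set lies in $G(q,K^3)$ and has density at most $1/Y$. Put

$$r=\left\lfloor\frac{\log Y}{4\log D}\right\rfloor\ge55,\qquad F=D^{2r}\le\sqrt Y.$$

If $F>q$, the set has fewer than $FD/Y\le1$ edges, and we stop. Otherwise, coarsen by $F$, which leaves density at most $Y^{-1/2}\le K^{-57}$. Then peel 648 times. Since $K^r\ge Y^{1/432}$, the density falls to at most $Y^{-2}$. This phase has constant depth and size $O(qD+(q/F)D^{2r})=O(qD)$.

Run $d$ phases, squaring $Y$ after each. Leave the final set unassigned and undo the reductions. Each phase divides $q$ by at least four, so the phases have total size $O(m)$. □

The last lemma supplies approximate order statistics, most of which are reliable. The use of expanders for approximate ranking goes back to [6] and [14].

*Lemma 4:* Let $m\ge K\ge4$ be powers of four, and let $d$ be a positive integer. There is a circuit of size $O(mK^{73})$ and depth $O(d)$ that maps an array $X$ of length $m$ and an integer $h$ to an array of $m$ keys, called *pivots*. All but at most $m/K^{2^d}$ of the pivots $P$ are *good*, meaning that

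$$X[h+m/K]\le P\le X[h-m/K].$$

*Proof:* Place $X$ on the right vertices of $G(m,K^2)$, whose degree is $D=K^{36}$. Each left vertex outputs the $\lceil hD/m\rceil$th largest of its $D$ neighboring entries, with the same convention for ranks out of range. This has size $O(mD^2)$.

Suppose that an output exceeds $X[h-m/K]$. The entries above that key have density less than $h/m-1/K$ in $X$, but they form a fraction at least $h/m$ of the sample. Suppose instead that an output is below $X[h+m/K]$. The entries at or above that key have density at least $h/m+1/K$, but they form a fraction less than $h/m$ of the sample. By (3), the fraction of bad outputs is at most $2/K^2\le1/4$.

To reduce this fraction, use (4) with $m_0=m$, $K_0=K$, and $B=73$. Suppose that we have $m_i\ge K_i$ pivots, at most a quarter of them bad. Place them on the right side of $G(m_i,K_i^2)$ and divide the left vertices into groups of $K_i$. Each group outputs a median of its $K_i^{37}$ neighboring entries. This step has constant depth and size $O(m_iK_i^{73})$.

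Good keys form an interval, so a median is bad only if at least half of its sample is bad. By (3) and convexity, this happens for a fraction at most $4/K_i^4\le1/K_i$ of the groups. After step $i=Ld$, the bad fraction is at most $K^{-2^d}$. If $m_i<K_i$ occurs earlier, stop and take a median of all $m_i$ pivots, which is good.

Finally, repeat each pivot equally often to fill $m$ positions. Lemma 2 bounds the total size. □

### B. Upper Bound

*Theorem 1:* There is an absolute constant $C$ with the following property. For $Cn\le N\le n^2$ and $1\le k<n$, an explicit network (2) of size at most $N$ computes (1) for all $v\in[0,1]^n$ and settles in

$$O\Big(1+\log\frac{\log n}{\log(N/n)}\Big)\tag{5}$$

steps. It consists of summators, saturating units, and hard limiters, and all its nonzero weights are $\pm1$.

*Proof:* The proof has five steps.

*Step 1) Parameters.* Put $A=2\kappa+2$, $B=73A+1$, and $L=4B$. Pad the input keys with blanks to a length $m_0<4n$ that is a power of four. Let $K_0$ be the largest power of four with $K_0^{2B}\le N/n$, and define $K_i$ and $m_i$ by (4). For large $C$ we have $K_0\ge2^L$, and therefore

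$$K_i\ge\max\{2^i,\ 3i+3,\ 10\}.$$

Define the *error allowance at level $\tau$* by $E_\tau=m_\tau/K_\tau^A$. Then $E_{\tau+1}\le E_\tau/K_\tau$.

Let $J$ be the least power of two with $K_J>m_0$. Then $J$ is bounded by (5), and $E_J<4^{-J}$. Let $I$ be the first index with $m_I\le\sqrt{m_0}$. For $i<I$ we have $K_i^A\le\sqrt{m_0}<m_i$, by the choice of $K_0$ if $i<L$ and by Lemma 2 otherwise. Hence $E_i$ is a positive integer for $i<I$, and $I\le J$.

For $0\le i\le I$ and $i\le\tau\le J$, the circuit computes an integer $k_i(\tau)$ and an array $X_i(\tau)$ of length $m_i$. The nonblank entries of this array are distinct input keys. As $\tau$ increases, blanks may be filled, but no other entry changes. We maintain

$$\big|k_i(\tau)-\#\{\xi\in X_i(\tau):\xi\ge\theta\}\big|\le3iE_\tau\tag{6}$$

$$|X_i(J)\setminus X_i(\tau)|\le3iE_\tau\tag{7}$$

$$\theta\in X_i(J).\tag{8}$$

For $i=0$, take the padded input and $k_0(\tau)=k$ at every level. Steps 2 and 3 pass from $i<I$ to $i+1$.

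*Step 2) Windows.* Put $d_i=\max\{1,J/2^i\}$ and $\tau_0=i$. Let $\tau_1<\dots<\tau_s=J$ be the multiples of $d_i$ in $(i,J]$. Stage $i$ has $s\le2^i\le K_i$ rounds, and round $j$ works at level $\tau_j$.

For $\tau\ge i$, write $Z_\tau=m_i/E_\tau\ge K_\tau^A$. Since $K_{\tau+1}\le K_\tau^2$,

$$Z_{\tau+1}\le Z_\tau K_\tau^{A+1}\le Z_\tau^3.\tag{9}$$

All windows of the stage are computed from its earliest data, $X=X_i(\tau_1)$ and $h=k_i(\tau_1)$. Let $r$ be the number of keys of $X$ that are at least $\theta$. Then $X[r]\ge\theta>X[r+1]$, and (6) gives $|h-r|\le3iE_{i+1}\le E_i$.

For $j=1,\dots,s$, put $\omega_j=3(s-j+1)E_i$. Apply Lemma 4 to $X$ with $K=K_i^A$ and $d=2(\tau_j-i)$, once for the rank $h-\omega_j$ and once for $h+\omega_j$. The rank tolerance is $m_i/K=E_i$. Every position of the array receives an upper and a lower pivot. The closed interval from its lower to its upper pivot is its *$j$-window*. The window is *good* if both pivots are good. Three facts hold.

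1) At most $E_{\tau_j}$ positions have a bad $j$-window, because (9) gives $K^{2^d}\ge2Z_{\tau_j}$.
2) Every good window contains $\theta$, because $h-\omega_j+E_i\le r$ and $h+\omega_j-E_i\ge r+1$.
3) For $l>j$, every good $l$-window is contained in every good $j$-window, because $\omega_l+E_i\le\omega_j-E_i$.

*Step 3) Rounds.* Round $j$ marks each nonblank key of $X_i(\tau_j)$ that lies in its own $j$-window and has not yet been copied in this stage. It then applies Lemma 3 with

$$K=K_i^2,\qquad Y=Z_{\tau_{j-1}}/K_i^2,\qquad d=2(\tau_j-\tau_{j-1})+1.$$

Here $Y\ge K^\kappa$ and $Y^2\ge Z_{\tau_{j-1}}$, so $Y^{2^d}\ge Z_{\tau_j}$ by (9). Consequently, if at most $K_i^2E_{\tau_{j-1}}$ keys are marked, at most $E_{\tau_j}$ of them remain uncopied.

We verify this condition by induction on $j$. A nonblank key in a good 1-window has rank within $\omega_1+E_i$ of $h$ in $X$. Hence the number of keys marked in round 1 is at most

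$$2(3s+1)E_i+1+E_{\tau_1}\le10sE_i\le K_i^2E_i.$$

Suppose that the condition holds in round $j$. Let $\mathcal R_j$ consist of the keys of $X_i(J)$ that are absent from $X_i(\tau_j)$, or have a bad $j$-window, or are marked but not copied in round $j$. By (7),

$$|\mathcal R_j|\le(3i+2)E_{\tau_j}.$$

Consider a key that is marked in a round $l>j$ and has a good $l$-window. If it was present in round $j$ with a good $j$-window, then by fact 3) it was marked in round $j$, and it was not copied. So this key belongs to $\mathcal R_j$ in every case. The number of distinct keys marked in all rounds after $j$ is therefore at most

$$|\mathcal R_j|+\sum_{l>j}E_{\tau_l}\le(3i+3)E_{\tau_j}.\tag{10}$$

In particular, the condition holds in round $j+1$.

Let $X_{i+1}(\tau_j)$ be the concatenation of the output arrays of rounds $1,\dots,j$, padded with blanks. It fits because $sm_i/K_i^2\le m_{i+1}$. Let $k_{i+1}(\tau_j)$ be $k_i(\tau_j)$ minus the number of keys of $X_i(\tau_j)$ that are still uncopied after round $j$ and exceed the upper pivot of their $j$-window. For any other level $\tau>i$, use the data of the least $\tau_j\ge\tau$. Since $E_\tau$ decreases, it suffices to check (6)–(8) at the levels $\tau_j$.

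With at most $2E_{\tau_j}$ exceptions, an uncopied key has a good $j$-window and lies outside it. By fact 2), such a key is at least $\theta$ exactly when it exceeds its upper pivot. This proves (6) for $i+1$. Inequality (10) proves (7). Since $E_J<1$, the last round has no bad window and leaves no marked key uncopied. So $\theta$ is copied by the end of that round, which proves (8).

*Step 4) Output and size.* Because $3IE_J<1$, the integer error in (6) is zero for $i=I$ and $\tau=J$. With (8), this gives

$$\theta=X_I(J)[k_I(J)].$$

Comparing all pairs finds this key at size $O(m_I^2)=O(n)$. Comparing every input key with $\theta$ then gives (1).

Stage $i$ has at most $K_i$ rounds, each of size $O(m_iK_i^{73A})$ including its windows. By Lemma 2, the total size is $O(nK_0^B)=O(\sqrt{nN})$. This is at most $N$ for large $C$. Only the operations listed in Section II are used, so the weights are $\pm1$.

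*Step 5) Depth.* There is a constant $C_1$ such that the $j$-windows take depth at most $C_1(\tau_j-i)$, and the rest of round $j$ takes depth at most $C_1(\tau_j-\tau_{j-1})\le C_1d_i$.

Suppose that $X_i(\tau)$ and $k_i(\tau)$ are available at depth $C_1(\tau+\Delta_i)$ for every $\tau$, where $\Delta_0=0$. The windows of all rounds are computed in parallel. Since $\tau_1-i\le d_i$, the $j$-windows are available at depth $C_1(\tau_j+\Delta_i+d_i)$.

Round $j$ waits only for these windows, for the data at level $\tau_j$, and for round $j-1$. By induction on $j$, it ends by depth $C_1(\tau_j+\Delta_i+2d_i)$. Rounding a level up to the next $\tau_j$ adds at most $d_i$ to it, so we may take $\Delta_{i+1}=\Delta_i+3d_i$. Finally,

$$\sum_{i<I}d_i\le2J+I\le3J.$$

The total depth is at most $10C_1J+O(1)$, which is (5). □

*Remark 2:* The construction finds $X[k]$ for any array $X$ whose nonblank keys are distinct and number at least $k$. With $N=Cn$, it has size $O(n)$ and depth $O(\log\log n)$.

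*Remark 3:* For $\delta$-separated inputs, the activation $g$ alone suffices if other weights are allowed. First map the inputs affinely into $[1/3,2/3]$. In the settled state, the argument of each hard limiter is then zero or at least $\gamma=\min\{\delta/3,1/(n+1)\}$ in magnitude. So $H(s)$ can be replaced by $g(1+s/\gamma)$. The settled values of the summators are bounded and can be scaled into the linear range of $g$.

### C. Lower Bound

The next proof follows the independent-set adversary of Valiant [5]. Safran [12] used Turán's theorem in a similar way for feedforward rectifier networks. Random choices of the frozen inputs and of the next interval give a finite resolution that does not depend on the weights.

*Theorem 2:* Let $n\ge16$ and $1\le k<n$. Consider a network (2) with $N$ neurons, arbitrary real weights, any number of connections, and at most $p$ breakpoints per activation. Put $Q=2pN+n$, and let $0<\delta\le Q^{-5\log\log n}$. Suppose that, from some fixed initial state, the output at time $T$ equals (1) for every $\delta$-separated input in $[0,1]^n$. Then

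$$T\ge\log\frac{\log n}{\log(2Q/n)}.\tag{11}$$

*Proof:* Replacing $v$, $x$, and $k$ by $e-v$, $e-x$, and $n-k$ if necessary, assume that $k\le n/2$. Suppose that (11) fails. Then $T<\log\log n$ and $(2Q/n)^{2^T}<n$.

Fix $k-1$ inputs at the values $1/2+j/(2n)$, $j=1,\dots,k-1$. Let $S_0$ index the other inputs, and let $\mathcal I_0=[0,1/2]$. For $t\le T$, we construct nested sets $S_t$ and nested intervals $\mathcal I_t$ of length $\eta_t=Q^{-4t}/2$ with the following properties.

- The inputs in $S_0\setminus S_t$ are frozen at values that are at least $\eta_t$ apart and at least $\eta_t$ below $\mathcal I_t$.
- The state $z(t)$ is an affine function of the remaining inputs on the box $\mathcal I_t^{S_t}$.
- $|S_t|\ge Q(n/(2Q))^{2^t}$, and hence $|S_t|\ge2$.

These hold at $t=0$. Suppose that they hold at $t<T$. For every neuron and each of its breakpoints, form the weighted sum in (2) minus the breakpoint. This gives at most $pN$ affine functions on the box. Discard the constant ones.

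For each remaining function, join by an edge the two indices in $S_t$ whose coefficients are largest in magnitude. By Turán's theorem, this graph has an independent set $S_{t+1}$ with

$$|S_{t+1}|\ge\frac{|S_t|^2}{2pN+|S_t|}\ge\frac{|S_t|^2}{Q}.$$

Freeze the inputs in $S_t\setminus S_{t+1}$ at independent uniform points of the lowest quarter of $\mathcal I_t$. Choose $c$ independently and uniformly in the third quarter, and put $\mathcal I_{t+1}=[c,c+\eta_{t+1}]$.

Let $f$ be one of the functions, and let $\alpha>0$ be the largest magnitude of its coefficients. Let $f_0$ be its value when all inputs in $S_{t+1}$ equal $c$. Then $f_0$ is affine in the random variables. We claim that one of them has a coefficient of magnitude at least $\alpha/(2n)$.

If the second largest coefficient of $f$ is that large, the claim holds because one end of its edge is frozen. Otherwise, either the input with the largest coefficient is frozen, or the coefficient of $c$ has magnitude at least $\alpha-n\alpha/(2n)=\alpha/2$. This proves the claim, and it follows that

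$$\Pr\{|f_0|\le n\alpha\eta_{t+1}\}\le16n^2/Q^4.$$

Two given newly frozen inputs are within $\eta_{t+1}$ of each other with probability at most $8/Q^4$. The probabilities of all these events sum to at most $(16pN+4)n^2/Q^4<1$. Fix a choice that avoids them.

On the new box, each $f$ differs from $f_0$ by at most $n\alpha\eta_{t+1}$, so it has a constant nonzero sign. Every neuron therefore has a constant argument or stays within one linear piece. Hence $z(t+1)$ is affine there, and the induction is complete.

Write $\mathcal I_T=[c,c+\eta_T]$, $s=|S_T|$, and $\gamma=\eta_T/(2n)$. Then $\gamma\ge Q^{-4T-2}\ge\delta$. Choose $i\in S_T$ and place the other inputs of $S_T$ at $c+\gamma,\dots,c+(s-1)\gamma$. The choices $v_i=c$, $c+s\gamma$, and $c+(s+1)\gamma$ give three $\delta$-separated inputs in the box. They require $x_i=0$, $1$, and $1$, respectively. No affine function of $v_i$ takes these values, a contradiction. □

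At least one step is always needed, so Theorems 1 and 2 and Remark 3 give the following.

*Corollary 1:* Fix $p\ge2$, and let $Cn\le N\le n^2$ and $1\le k<n$. Among networks (2) of size at most $N$ with at most $p$ breakpoints per activation, the least settling time for (1) on $[0,1]^n$ is

$$\Theta\Big(1+\log\frac{\log n}{\log(N/n)}\Big).$$

The same holds for networks that use only $g$ and must be correct on $\delta$-separated inputs, whenever $0<\delta\le N^{-10\log\log n}$.

## IV. Quadratic Programming Application

The KWTA network of [1] is derived from the problem

$$\text{minimize}\quad ax^Tx-v^Tx\qquad\text{subject to}\quad e^Tx=k,\quad x\in[0,1]^n\tag{12}$$

with a constant $a>0$. Its solution equals (1) when the $k$th and $(k+1)$st largest inputs differ by at least $2a$ [1, Ths. 3 and 4]. In this section, (12) is solved without that condition.

### A. Equivalent Reformulation

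By the Karush–Kuhn–Tucker conditions, the solution is $x_i=g((v_i-y)/(2a))$, where $y$ is any zero of the nonincreasing function

$$\Phi(y)=\sum_i(v_i-y)_+-\sum_i(v_i-2a-y)_+-2ak.$$

Here $s_+=\max\{s,0\}$. The interval $[-2a-1,2]$ contains a zero, and its interior contains all $2n$ breakpoints. Rescale $y$ and $\Phi$ so that this interval becomes $[0,1]$.

We follow Brucker's breakpoint search [17], with many trial points at a time. We maintain an interval $[\alpha,\beta]$ with $\Phi(\alpha)\ge0\ge\Phi(\beta)$, on which

$$\Phi(y)=c-\sigma y+\sum_j\varepsilon_j(p_j-y)_+.\tag{13}$$

The sum runs over the breakpoints $p_j\in(\alpha,\beta)$, the signs $\varepsilon_j$ are $\pm1$, and $\sigma$ is an integer with $|\sigma|\le2n$. The breakpoints are stored as keys, and the index of a key determines its sign.

### B. Network Design

*Theorem 3:* For every $a>0$ and $1\le k<n$, a network (2) of summators, saturating units, and hard limiters outputs the exact solution of (12) for all $v\in[0,1]^n$. It has size $O(n)$ and settles in $O((\log\log n)^2)$ steps, with constants independent of $a$ and $k$.

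*Proof:* We may assume that $n$ is large. Let $m_0$ be the least power of four with $m_0\ge2n$, and use (4) with $K_0=4$ and $B=2\kappa$. At stage $i$, the breakpoints in (13) occupy an array of length $m_i$.

One evaluation of (13) takes constant depth and size $O(m_i+\sqrt n)$. Only the product $\sigma y$ needs comment. Divide $\sigma+m_0$ by $\sqrt{m_0}$. Two successive banks of $O(\sqrt n)$ hard limiters give the quotient and the remainder in unary. Gating $y$ by these bits and taking a weighted sum gives $(\sigma+m_0)y$, from which $m_0y$ is subtracted.

Suppose that $m_i>m_0^{1/4}$, and put $R=K_i^\kappa$. Then $R\le m_0^{1/4}$, by Lemma 2 if $i\ge L$ and because $n$ is large otherwise. Using Remark 2, find in parallel the stored keys of ranks $jm_i/R$ for $j=1,\dots,R$. Discard the results for ranks that exceed the number of stored keys, and evaluate $\Phi$ at the others.

Replace $\alpha$ by the largest trial point with $\Phi\ge0$, and $\beta$ by the smallest with $\Phi<0$, where such points exist. Delete the breakpoints at or below the new $\alpha$. Absorb those at or above the new $\beta$ into $c$ and $\sigma$.

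The remaining keys have consecutive ranks that include no multiple of $m_i/R$, so there are fewer than $m_i/R$ of them. Lemma 3, with $K=K_i$, $Y=R$, and $d=\lceil\log\log m_0\rceil$, copies all of them into an array of length $m_{i+1}$.

There are $O(\log\log n)$ stages, each of depth $O(\log\log n)$. By Lemma 2, their total size is

$$O\Big(\sum_i\big(m_iK_i^B+n^{3/4}\big)\Big)=O(n).$$

Once $m_i\le m_0^{1/4}$, use every stored breakpoint as a trial point. No breakpoint then remains, and $\Phi(y)=c-\sigma y$ on $[\alpha,\beta]$. If $\sigma=0$, then $y=\alpha$ is a zero. Otherwise, $y=c/\sigma$ is obtained by computing $g(c/j)$ for all integers $0<|j|\le2n$ and selecting the one with $j=\sigma$. This step and the computation of $x$ take constant depth and size $O(n)$. □

*Remark 4:* If $2a\le Q^{-5\log\log n}$, Theorem 2 also applies to (12), with $\delta=2a$. For such $a$, the optimal settling time at linear size lies between the orders $\log\log n$ and $(\log\log n)^2$. This gap is not closed here.

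## V. Concluding Remarks

The optimal settling time of discrete-time KWTA networks with piecewise linear neurons has been determined, up to a constant factor, at every size from $Cn$ to $n^2$. At linear size it is $\Theta(\log\log n)$. A settling time independent of $n$ is possible exactly when the size is $n^{1+\Omega(1)}$. The optimal order is attained by an acyclic network with unit weights, so feedback and arbitrary real weights gain at most a constant factor.

The lower bound needs fine resolution. It does not exclude a time independent of $n$ at a fixed resolution, and it does not cover continuous-time models. The upper bound is asymptotic and assumes exact analog signals. Practical constants, tolerance to noise, and the optimal time for (12) remain open.
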